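# ON THE OPTIMALITY CONDITIONS INHERITED BY ITERATED LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inequality constrained problem in the variables $(x,y)$ can be attacked by following a branch of local minima in $x$ and then minimizing the resulting marginal function locally in $y$. If the branch is merely continuous, the point obtained need not be a local minimum of the whole problem. We ask which optimality conditions it still satisfies. For $C^1$ data it is a Fritz John point. For $C^2$ data and linearly independent active gradients in each phase, it satisfies the second-order necessary condition on the tangent space of the active constraints. The latter holds for any number of phases.

Two further results concern smooth two-phase problems with linear independence in the first phase and no active constraints in the second. First, a converse holds: a first-phase local minimum satisfying the above conditions becomes an iterated local minimum once auxiliary variables and a term with zero Taylor series are added. Second, under strict complementarity the third-order condition is inherited if the branch moves by $o(\|y-\hat y\|^{1/2})$. This rate is sharp, and optimality to fourth order can fail even for a constant branch.

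*Key words.* Nonconvex programming, iterated minimization, marginal function, envelope theorem, higher-order optimality conditions.

## 1. Introduction.

Let $x\in\mathbb R^n$, $y\in\mathbb R^m$, let $J_1,J_2$ be finite, and consider

$$\min\{f(x,y)\mid g_j(x,y)\le 0,\ j\in J_1,\quad g_j(y)\le 0,\ j\in J_2\}.\tag{P}$$

In a decomposition one first solves

$$\min_x\{f(x,y)\mid g_j(x,y)\le 0,\ j\in J_1\},\tag{$P_y$}$$

and then minimizes the value found over $N_0=\{y\mid g_j(y)\le0,\ j\in J_2\}$. Without convexity, both phases can be expected to deliver only local solutions.

By a *branch* through $(\hat x,\hat y)$ we mean a continuous map $\hat x(\cdot)$ on an open neighborhood of $\hat y$ such that $\hat x(\hat y)=\hat x$ and every $\hat x(y)$ is a local minimum of $(P_y)$. Its *marginal function* is $\hat\phi(y)=f(\hat x(y),y)$. We call $(\hat x,\hat y)$ an *iterated local minimum* if, for some branch, $\hat y$ is a local minimum of $\hat\phi$ on $N_0$.

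Jongen, Möbert and Tammer [8] asked when stationarity passes from the two phases to (P) (their Problem A), and when local minimality does (Problem B). They settled Problem A for solutions that are Lipschitz at $\hat y$ and have continuous multipliers. They settled Problem B under the Mangasarian-Fromovitz condition and Kojima's strong stability [9].

They also gave an iterated local minimum that is not a local minimum. In their example the descent occurs along a parabola and is only of order ten. This raises the question of how visible such a failure can be.

**Problem C.** Which necessary optimality conditions for (P) hold at every iterated local minimum?

**Problem D.** How much more is inherited if the branch is more regular at $\hat y$?

EXAMPLE 1.1. Take no constraints and

$$f(x,y)=8x^6-18x^4y+12x^2y^2-y^3,\qquad D_xf=24x(x^2-y)(2x^2-y).$$

Then $\hat x(y)=\sqrt{\max\{y,0\}}$ is a branch of strict local minima, and $\hat\phi(y)=|y|^3$. So the origin is an iterated local minimum, although $f(0,y)=-y^3$.

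For smooth unconstrained problems, nothing worse than this can happen. With constraints, our results are as follows.

* For $C^1$ data the Fritz John conditions are inherited, without any constraint qualification (§2).
* For $C^2$ data and linear independence in each phase, the second-order condition on the tangent space of the active constraints is inherited. It can fail on the full critical cone, and it can fail under the Mangasarian-Fromovitz condition (§3).
* For $C^\infty$ data, linear independence and no active second-phase constraints, these conditions have a converse, provided auxiliary variables and a term with zero Taylor series may be added (§4).
* In the same setting ($C^6$ data suffice), assume strict complementarity. Then the third-order condition is inherited if $\hat x(y)-\hat x=o(\|y-\hat y\|^{1/2})$, or if $(P_{\hat y})$ has fourth-order growth at $\hat x$ (§5).

The known theory of marginal functions does not cover Problem C. If the points $\hat x(y)$ are minimal on balls of a fixed radius, an iterated local minimum is trivially a local minimum. So in every case of interest the radii degenerate, and the usual upper estimate $\hat\phi(y)\le f(x,y)$, for feasible $x$ near $\hat x$, is lost.

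The classical results [4], [7], [11], their localization [12], and the recent results for definable data [3] concern global minima or minima over a fixed neighborhood. The formulas for critical values in [5] and [8] need Lipschitz behavior of the solutions, and [2] needs nondegeneracy. A branch, however, can be nowhere differentiable even for $C^\infty$ data: the graph of any continuous map is the zero set of a nonnegative $C^\infty$ function.

What remains available is the opposite comparison, in which nearby points of the branch compete with $\hat x$ in $(P_{\hat y})$. Li and Zhou [10] used a comparison of this kind for local minimax points. In our situation it bounds $\hat\phi$ from below, which is the wrong direction. We obtain upper bounds by using it at every point of the branch and integrating.

## 2. Problem C: First-order conditions.

Let $J_1^0\subset J_1$ and $J_2^0\subset J_2$ be the indices active at $(\hat x,\hat y)$. Put

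$$L(x,y,u)=f(x,y)+\sum_{j\in J_1^0}u_jg_j(x,y),\qquad \Lambda=\{u\ge0\mid D_xL(\hat x,\hat y,u)=0\}.$$

We label the constraint qualifications of the first phase as in [8]:

(V1) There is a $v$ with $D_xg_j(\hat x,\hat y)v<0$ for all $j\in J_1^0$.

(V2) The vectors $D_xg_j(\hat x,\hat y)$, $j\in J_1^0$, are linearly independent.

At a local minimum of $(P_{\hat y})$, the set $\Lambda$ is a nonempty polytope under (V1) and a single point $\hat u$ under (V2).

We start with a classical fact.

LEMMA 2.1. *Let $\psi$ be continuous on $[t_0,t_1]$. Suppose that for every $t'\in(t_0,t_1]$ we have $\psi(t')\le\psi(t)$ for all $t<t'$ close enough to $t'$. Then $\psi(t_1)\le\psi(t_0)$.*

PROOF. By the hypothesis, the least $t$ with $\psi(t)\ge\psi(t_1)$ cannot exceed $t_0$. ■

LEMMA 2.2. *Let the data be $C^1$ and let a branch through $(\hat x,\hat y)$ be given. Suppose that $(v,d)\in\mathbb R^{n+m}$ and $c\in\mathbb R$ satisfy*

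$$Df(\hat x,\hat y)(v,d)<c,\qquad Dg_j(\hat x,\hat y)(v,d)<0,\quad j\in J_1^0.\tag{2.1}$$

*Then there is a ball $U$ around $\hat y$ such that*

$$\hat\phi(y+td)\le\hat\phi(y)+ct\qquad\text{whenever } t\ge0 \text{ and } y,\ y+td\in U.$$

PROOF. Choose $\rho>0$ such that, on the ball of radius $2\rho$ around $(\hat x,\hat y)$, the inequalities (2.1) persist and $g_j<0$ for $j\in J_1\setminus J_1^0$. Choose $U$ such that the graph of the branch over $U$ lies in the concentric ball of radius $\rho$.

Let $y,\ y+t_1d\in U$, and put $\xi(t)=\hat x(y+td)$. Fix $t'\in(0,t_1]$. For $t<t'$ close to $t'$, the point $x_t=\xi(t)+(t'-t)v$ is feasible for $(P_{y+t'd})$, and

$$f(x_t,y+t'd)\le\hat\phi(y+td)+c(t'-t).$$

By continuity of the branch, $x_t\to\xi(t')$ as $t\uparrow t'$. Since $\xi(t')$ is a local minimum, the left-hand side is eventually at least $\hat\phi(y+t'd)$. Now apply Lemma 2.1 to $\psi(t)=\hat\phi(y+td)-ct$. ■

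THEOREM 2.1. *Let the data be $C^1$.*

a. *Every iterated local minimum is a Fritz John point of* (P).

b. *Under* (V1), *the marginal function of any branch through $(\hat x,\hat y)$ is Lipschitz near $\hat y$, and its generalized gradient satisfies*

$$\partial\hat\phi(\hat y)\subset\{D_yL(\hat x,\hat y,u)\mid u\in\Lambda\}.$$

c. *Under* (V2), *it is $C^1$ near $\hat y$, and $D\hat\phi(\hat y)=D_yL(\hat x,\hat y,\hat u)$.*

PROOF. a. Suppose not. Gordan's theorem yields $(v,d)$ and $c<0$ that satisfy (2.1) and $Dg_j(\hat y)d<0$ for $j\in J_2^0$. For small $t>0$ we have $\hat y+td\in N_0$, and Lemma 2.2 gives $\hat\phi(\hat y+td)<\hat\phi(\hat y)$. This is a contradiction.

b. Fix $d$. By (V1), the vectors $v$ with $Dg_j(\hat x,\hat y)(v,d)<0$, $j\in J_1^0$, form a nonempty dense subset of the corresponding closed polyhedron. By linear programming duality, the infimum of $Df(\hat x,\hat y)(v,d)$ over these $v$ is

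$$h(d)=\max_{u\in\Lambda}D_yL(\hat x,\hat y,u)\,d.$$

Hence Lemma 2.2 applies with every $c>h(d)$.

Taking for $d$ the coordinate vectors and their negatives shows that $\hat\phi$ is Lipschitz on a cube around $\hat y$. For arbitrary $d$, the lemma bounds Clarke's directional derivative by $h(d)$. This is the asserted inclusion.

c. Condition (V2) persists along the branch. By b, the set $\partial\hat\phi(y)$ is a singleton for all $y$ near $\hat y$. Therefore $\hat\phi$ is $C^1$ there [6, Proposition 2.2.4 and its corollary]. ■

For global minima, statement b is the estimate of Gauvin and Dubeau [7]. Statement c shows that the Lipschitz hypothesis of [8, Lemma 2.1] can be dropped for a branch of local minima under (V2).

REMARK 2.1. Continuity at $\hat y$ alone is not enough. Let

$$f(x,y)=y+w(x),\qquad w(x)=e^{-1/x^2}(2+\sin x^{-3}),\quad w(0)=0.$$

The function $w$ has local minima with positive values that accumulate at $0$. Put $\hat x(0)=0$. For $y\ne0$ choose $\hat x(y)$ among these minima, tending to $0$ so slowly that $w(\hat x(y))>|y|$. Then $\hat\phi$ has a strict local minimum at $0$, although $D_yf=1$.

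Nor can local minima be replaced by stationary points in c. Take for $f$ Whitney's $C^1$ function of $x\in\mathbb R^2$ that is not constant on an arc of critical points [13], and let $\hat x(y)$ run through that arc.

## 3. Problem C: Second-order conditions.

An infimum of concave functions is concave. The next lemma shows that this remains true along a continuous path of local minima.

LEMMA 3.1. *Let $X$ be a metric space and $I$ an open interval. Let $G:X\times I\to\mathbb R$ and $\partial_tG$ be continuous. Let $\xi:I\to X$ be continuous, with $\xi(t)$ a local minimum of $G(\cdot,t)$ for every $t$. Put $\psi(t)=G(\xi(t),t)$.*

a. *The function $\psi$ is $C^1$, and $\psi'(t)=\partial_tG(\xi(t),t)$.*

b. *If every $G(x,\cdot)$ is concave, then $\psi$ is concave.*

PROOF. For every $t'\in I$, local minimality of $\xi(t')$ and continuity of $\xi$ give

$$\psi(t')\le G(\xi(t),t')\qquad\text{for all } t \text{ close enough to } t'.\tag{3.1}$$

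a. Let $P$ be a primitive of $t\mapsto\partial_tG(\xi(t),t)$, let $\chi=\psi-P$, and let $\epsilon>0$. By (3.1) and the mean value theorem,

$$\chi(t')\le\chi(t)+\epsilon|t-t'|\qquad\text{for } t \text{ close to } t'.$$

Apply Lemma 2.1 to $\chi(t)-\epsilon t$ and to $\chi(-t)-\epsilon t$. It follows that $\chi$ has Lipschitz constant at most $\epsilon$. Since $\epsilon$ is arbitrary, $\chi$ is constant.

b. By (3.1), concavity and a,

$$\psi(t')\le\psi(t)+\psi'(t)(t'-t)\qquad\text{for } t \text{ close to } t'.$$

This says that the quotient $(\psi(t)-\psi(t'))/(t-t')$ has nonpositive derivative for $t\neq t'$ near $t'$. The quotient tends to $\psi'(t')$ as $t\to t'$. Hence

$$\psi(t)\le\psi(t')+\psi'(t')(t-t')\qquad\text{for } t \text{ close to } t'.\tag{3.2}$$

Suppose that $\psi$ lies somewhere below its chord $\ell$ over an interval $[t_0,t_1]$. For small $\epsilon>0$, the function $\psi-\ell+\epsilon(t-t_0)(t_1-t)$ then attains its minimum on $[t_0,t_1]$ at an interior point $t'$. By (3.2), a strictly concave quadratic touches this function from above at $t'$. That is impossible at a minimum. ■

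For the rest of the paper we assume (V2) and at least $C^2$ data, unless stated otherwise. We write $H[z]=z^\top Hz$ and put

$$T=\{(v,d)\mid Dg_j(\hat x,\hat y)(v,d)=0,\ j\in J_1^0\},$$

$$S(d)=\inf_v\{D^2_{(x,y)}L(\hat x,\hat y,\hat u)[(v,d)]\mid (v,d)\in T\}\in[-\infty,\infty).$$

Under strong stability and strict complementarity, $S$ is the Schur complement that [8, (3.13)] identifies as the Hessian of the marginal function.

We use the standard coordinates in which the constraints do not move. Translate $\hat y$ to $0$. Put $a_j=-g_j(x,y)$ for $j\in J_1^0$. By (V2), we can choose a vector $b$ of components of $x-\hat x$ such that $(x,y)\mapsto(a,b,y)$ is a local diffeomorphism, as smooth as the data. Let $F(a,b,y)$ be the objective in these coordinates.

Locally, $(P_y)$ is the minimization of $F(\cdot,\cdot,y)$ subject to $a\ge0$, and $L(\cdot,\cdot,\hat u)$ becomes $F-\hat u^\top a$. Since $y$ is unchanged and $D_xL(\hat x,\hat y,\hat u)=0$, the chain rule gives

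$$DF(0)=\big(\hat u^\top,\ 0,\ D_yL(\hat x,\hat y,\hat u)\big),\qquad S(d)=\inf_\beta D^2F(0)[(0,\beta,d)].\tag{3.3}$$

THEOREM 3.1. *Let the data be $C^2$, let* (V2) *hold, and let $\hat\phi$ be the marginal function of a branch through $(\hat x,\hat y)$. Then $\hat\phi(y)-K\|y\|^2$ is concave near $\hat y$ for some $K$. Moreover, for every $d$,*

$$\limsup_{t\downarrow0,\ d'\to d}\ \frac{\hat\phi(\hat y+td')-\hat\phi(\hat y)-tD\hat\phi(\hat y)d'}{t^2/2}\le S(d).\tag{3.4}$$

PROOF. Write the branch as $(\hat a(y),\hat b(y))$. Let $c>S(d)$, and choose $\beta$ with $D^2F(0)[(0,\beta,d)]<c$. Let $X$ be the intersection of $\{(a,b)\mid a\ge0\}$ with a small open ball around $0$. Put

$$G((a,b),t)=F(a,b+t\beta,td')-\tfrac c2t^2,\qquad \xi(t)=(\hat a(td'),\ \hat b(td')-t\beta).$$

For all $d'$ near $d$, the hypotheses of Lemma 3.1b hold on an interval around $0$ that does not depend on $d'$. Thus $\hat\phi(td')-\frac c2t^2$ is concave on that interval, and the quotient in (3.4) is at most $c$.

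For the first assertion, apply Lemma 3.1b to $F(a,b,y+td)-Kt^2$. Here $y$ is near $0$, $\|d\|=1$, and $2K$ bounds $\|D^2F\|$ near $0$. ■

THEOREM 3.2. *Let the data be $C^2$, and let $(\hat x,\hat y)$ be an iterated local minimum. Assume* (V2) *and the linear independence of $Dg_j(\hat y)$, $j\in J_2^0$. Then $(\hat x,\hat y)$ is a Kuhn-Tucker point of* (P), *with multipliers $\hat u_j$, $j\in J_1^0\cup J_2^0$. Moreover,*

$$D^2\Big(f+\sum_{j\in J_1^0\cup J_2^0}\hat u_jg_j\Big)(\hat x,\hat y)\,[(v,d)]\ge0\tag{3.5}$$

*for all $(v,d)\in T$ with $Dg_j(\hat y)d\le0$ and $\hat u_jDg_j(\hat y)d=0$, $j\in J_2^0$.*

PROOF. By Theorem 2.1c, $\hat\phi$ is $C^1$. So the second phase has multipliers $\hat u_j\ge0$, $j\in J_2^0$, for which

$$\ell=\hat\phi+\sum_{j\in J_2^0}\hat u_jg_j$$

satisfies $D\ell(\hat y)=0$. Together with $D\hat\phi(\hat y)=D_yL(\hat x,\hat y,\hat u)$, this gives the Kuhn-Tucker conditions for (P).

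Let $(v,d)$ be as in the statement. By linear independence there is a curve $y(t)=\hat y+td+o(t)$ with $g_j(y(t))=tDg_j(\hat y)d$ for $j\in J_2^0$. For small $t>0$ it lies in $N_0$, and

$$\ell(y(t))=\hat\phi(y(t))\ge\hat\phi(\hat y)=\ell(\hat y).$$

Since $D\ell(\hat y)=0$, estimate (3.4) gives $S(d)+\sum_{j\in J_2^0}\hat u_jD^2g_j(\hat y)[d]\ge0$. This implies (3.5). ■

REMARK 3.1. Suppose that, in addition, $\hat u_j>0$ for all $j\in J_1^0$. Then the directions in Theorem 3.2 fill the whole critical cone of (P). Under these assumptions, continuity of the branch therefore suffices for Problem B whenever every Kuhn-Tucker point of (P) other than a local minimum has a critical direction of negative curvature.

The next two examples mark the limits of Theorem 3.2. In both, $J_2=\emptyset$.

EXAMPLE 3.1. *Without strict complementarity, (3.5) can fail on the critical cone.* Let

$$f=x_1^2+x_2^2+4x_1x_2-2x_1y-3x_2y+2y^2,\qquad x_1,x_2\ge0.$$

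For $y\le0$, the point $x=0$ is the strict global minimum. For $y>0$, the point $x=(y,0)$ is a strict local minimum, because $\partial_{x_1}f=0$, $\partial_{x_1}^2f=2$ and $\partial_{x_2}f=y$ there. Along this branch $\hat\phi(y)\ge y^2$. However, $Df(0)=0$ and $f(0,3t,2t)=-t^2$.

EXAMPLE 3.2. *Under (V1), inequality (3.5) can fail on $T$ for every multiplier.* Minimize $x_2$ subject to

$$x_1^2-y^2\pm3x_1(x_1-2y)-x_2\le0.$$

The first phase amounts to minimizing $x_1^2-y^2+3|x_1(x_1-2y)|$, and $x_1=2y$ is a strict local minimum for every $y$. Thus $\hat x(y)=(2y,3y^2)$ is a branch with $\hat\phi(y)=3y^2$. At the origin (V1) holds and $(0,0,1)\in T$. In this direction the left-hand side of (3.5) equals $-2$ for every multiplier.

Lemma 3.1 requires only first derivatives. It can therefore be applied repeatedly, as is needed in dynamic programming. Let the variables be $x_1,\dots,x_N$ (each a block), and let the inequality constraints of phase $k$ depend only on $x_k,\dots,x_N$. Put $\phi_0=f$. For $k=1,\dots,N$, let $\phi_k(x_{k+1},\dots,x_N)$ be the marginal function of $\phi_{k-1}$ along a branch $\hat x_k(\cdot)$ through $(\hat x_k,\dots,\hat x_N)$. For $k=N$ this just means that $\hat x_N$ is a local minimum of the last phase, and $\phi_N$ is a number.

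THEOREM 3.3. *In this situation, let the data be $C^2$. Assume that, for each $k$, the $x_k$-gradients of the active constraints of phase $k$ are linearly independent. Then $(\hat x_1,\dots,\hat x_N)$ is a Kuhn-Tucker point of the whole problem. The Hessian of the Lagrangian is positive semidefinite on the tangent space of all active constraints.*

PROOF. Introduce coordinates $(a,b)$ in every block. This change of variables is block triangular, so it preserves the phases. The point becomes $0$, the objective becomes $F=\phi_0$, and the feasible set becomes locally a product of sets $X_k=\{(a,b)\mid a\ge0\}$.

Apply Lemma 3.1a on coordinate lines. By induction, each $\phi_k$ is $C^1$, and its partial derivatives are those of $\phi_{k-1}$ along the branch. Hence $D_{x_k}F(0)=D_{x_k}\phi_{k-1}(0)$. Since $0$ is a local minimum of $\phi_{k-1}(\cdot,0)$ on $X_k$, the Kuhn-Tucker conditions follow. As in (3.3), $D^2F(0)$ represents the Hessian of the Lagrangian.

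Let $v=(v_1,\dots,v_N)$ have all $a$-components equal to zero, and suppose that $D^2F(0)[v]<c<0$. Put $v^k=(v_{k+1},\dots,v_N)$. We claim that for each $k$ the function

$$t\mapsto\phi_k(z+tv^k)-\tfrac c2t^2$$

is concave on a fixed interval around $0$, for all small $z$.

This is clear for $k=0$. It passes from $k-1$ to $k$ by Lemma 3.1b, applied with

$$G(x_k,t)=\phi_{k-1}(x_k+tv_k,\ z+tv^k)-\tfrac c2t^2,\qquad \xi(t)=\hat x_k(z+tv^k)-tv_k.$$

For $k=N$ the claim says that $-\frac c2t^2$ is concave, which contradicts $c<0$. ■

## 4. Problem C: The converse.

We have found three relations between a smooth marginal function and the Taylor series of the data. They concern its value, its gradient, and the upper bound $S$ for its Hessian. We now show that there are no others when the dimension of the first block is left free.

A *flat extension* of (P) at $(\hat x,\hat y)$ is obtained by adding a variable $s\in\mathbb R^m$ to the first block and replacing the objective by

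$$f(x,y)+\omega(x,s,y).$$

Here $\omega$ is $C^\infty$ near $(\hat x,0,\hat y)$ and has zero Taylor series at that point. The constraints are not changed. Some enlargement of the first block is unavoidable: a perturbation with zero Taylor series in $(x,y)$ alone preserves strong stability, and [8, Theorem 3.1] would then apply.

THEOREM 4.1. *Let the data be $C^\infty$, and let $\hat x$ be a local minimum of $(P_{\hat y})$ satisfying* (V2). *For a $C^\infty$ function $\Phi$ near $\hat y$, the following are equivalent.*

(i) *For some flat extension, $\Phi$ is near $\hat y$ the marginal function of a branch through $((\hat x,0),\hat y)$.*

(ii) *$\Phi(\hat y)=f(\hat x,\hat y)$, $\ D\Phi(\hat y)=D_yL(\hat x,\hat y,\hat u)$, and $D^2\Phi(\hat y)[d]\le S(d)$ for all $d$.*

*The branch in* (i) *can be chosen to consist of strict local minima.*

PROOF. A flat extension preserves (V2), $\hat u$, $D_yL$ and $S$. So (i) implies (ii) by Theorems 2.1c and 3.1.

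Assume (ii), and use the coordinates $(a,b,y)$. Since $S$ is finite, $F_{bb}(0)$ is positive semidefinite and $F_{bb}(0)V=-F_{by}(0)$ for some matrix $V$. Using $b-Vy$ in place of $b$, we may assume that $F_{by}(0)=0$. Then $S(d)=F_{yy}(0)[d]$.

Put $r(b,y)=F(0,b,y)-\Phi(y)$. By (ii) and (3.3),

$$r(0)=0,\qquad Dr(0)=0,\qquad D^2r(0)\succeq0,\qquad r_{by}(0)=0.\tag{4.1}$$

For a vector $z$ of any dimension, let $\kappa(z)=\exp(-1/\|z\|^2)$, with $\kappa(0)=0$. The map $\sigma=\sigma(s)=\kappa(s)s$ is a homeomorphism of $\mathbb R^m$. With $w=(b,\,y-\sigma)$, define

$$\omega=-r(0,\sigma)-Dr(0,\sigma)w+\kappa(s)\Big(\sum_ja_j+\|w\|^2\Big)+\kappa(a,b).\tag{4.2}$$

Apart from its last term, $\omega$ is a polynomial in $(a,b,y)$. Its coefficients are $C^\infty$ functions of $s$, and by (4.1) they vanish to infinite order at $s=0$. Hence (4.2) defines a flat extension.

Let $\hat s(y)=\sigma^{-1}(y)$ and $G=F+\omega-\Phi$. Then $G=0$ at $(a,b,s)=(0,0,\hat s(y))$, and this point depends continuously on $y$. It remains to show that it is a strict local minimum of $G$ subject to $a\ge0$, for each small $y$. Below, $K$ denotes constants that depend only on $F$ and $\Phi$.

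*The case $y\ne0$.* We have $D_aF(0)\ge0$ and $\|y\|=\kappa(\hat s)\|\hat s\|$. So at the point in question

$$\partial_{a_j}G\ge\kappa(\hat s)-K\|y\|=\kappa(\hat s)(1-K\|\hat s\|)>0.$$

It therefore suffices to consider $a=0$. There, Taylor's formula at $(0,\sigma)$ and (4.1) give

$$\begin{aligned}G&\ge r(b,y)-r(0,\sigma)-Dr(0,\sigma)w+\kappa(s)\|w\|^2\\ &\ge\big(\kappa(s)-K\|\sigma\|-K\|w\|\big)\|w\|^2.\end{aligned}$$

The bracket is positive at $(b,s)=(0,\hat s(y))$, hence also nearby. Moreover, $w$ vanishes only at that point. So the minimum is strict.

*The case $y=0$.* Since $\hat x$ is a local minimum, $F(a,b,0)\ge\Phi(0)$ for small $(a,b)$ with $a\ge0$. By (4.1),

$$-r(0,\sigma)+D_yr(0,\sigma)\sigma=\tfrac12r_{yy}(0)[\sigma]+O(\|\sigma\|^3)\ge-K\|\sigma\|^3,$$

and $\|D_br(0,\sigma)\|\le K\|\sigma\|^2$. Consequently

$$G\ge\big(\kappa(s)-K\|\sigma\|\big)\big(\|b\|^2+\|\sigma\|^2\big)+\kappa(a,b).$$

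This is positive for all small $(a,b,s)\ne0$. ■

COROLLARY 4.1. *Under the assumptions of Theorem 4.1, let $\hat y\in N_0$ and $J_2^0=\emptyset$. Then $((\hat x,0),\hat y)$ is an iterated local minimum of some flat extension if and only if $(\hat x,\hat y)$ is a Kuhn-Tucker point of* (P) *and the Hessian of the Lagrangian is positive semidefinite on $T$. In that case the minima of both phases can be made strict.*

PROOF. Necessity follows from Theorem 3.2. For sufficiency, note that $D_yL(\hat x,\hat y,\hat u)=0$ and $S\ge0$. Apply Theorem 4.1 with $\Phi(y)=f(\hat x,\hat y)+\|y-\hat y\|^4$. ■

REMARK 4.1. There is also an analytic version. Omit the last term of (4.2), and take $\kappa(s)=\|s\|^{2k}$ with any integer $k\ge1$. The same estimates yield a branch with marginal function $\Phi$. Now $\omega=O(\|s\|^{2k})$, and $\omega$ is analytic if the data and $\Phi$ are.

## 5. Problem D: Third-order conditions.

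In this section we assume (V2), $J_2^0=\emptyset$, and strict complementarity, that is, $\hat u_j>0$ for all $j\in J_1^0$. Then $F$ is strictly increasing in each $a_j$ near $0$. So the branch lies in $\{a=0\}$, and $F(a,b,y)\ge F(0,b,y)$ for $a\ge0$. The problem thus reduces to an unconstrained one.

For $C^3$ data, Theorem 3.2 now shows that within distance $\delta$ of an iterated local minimum, the objective can fall by at most $O(\delta^3)$. Example 1.1 attains this bound. Its branch is exactly of order $|y|^{1/2}$, and any better rate improves the bound.

THEOREM 5.1. *Let the data be $C^6$, and let $(\hat x,\hat y)$ be an iterated local minimum with* (V2), *strict complementarity and $J_2^0=\emptyset$. Suppose that one of the following holds.*

a. *The branch satisfies $\hat x(y)-\hat x=o(\|y-\hat y\|^{1/2})$.*

b. *For some $\gamma>0$, we have $f(x,\hat y)\ge f(\hat x,\hat y)+\gamma\|x-\hat x\|^4$ for all feasible $x$ near $\hat x$.*

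*Then there is a $K$ such that, at all feasible points near $(\hat x,\hat y)$,*

$$f(x,y)\ge f(\hat x,\hat y)-K\|(x,y)-(\hat x,\hat y)\|^4.\tag{5.1}$$

PROOF. We drop the variable $a$ and normalize $F(0)=0$. By Theorem 3.2, $DF(0)=0$ and $D^2F(0)\succeq0$.

It suffices to show that the cubic Taylor term of $F$ vanishes on $\ker D^2F(0)$. This is the third-order condition of [1]. Indeed, let $z^\perp$ be the component of $z$ orthogonal to that kernel. The condition gives, with some $\lambda>0$,

$$F(z)\ge\lambda\|z^\perp\|^2-K\|z^\perp\|\|z\|^2-K\|z\|^4\ge-K'\|z\|^4.$$

Suppose, on the contrary, that the cubic term has a value $c\neq0$ at a kernel vector $(\beta,d)$. Changing the sign of this vector if necessary, we may take $c<0$. Put

$$G(b,t)=F(b+t\beta,td),\qquad \xi(t)=\hat b(td)-t\beta,\qquad \psi(t)=\hat\phi(td).$$

Then $\xi$ is a branch for $G$, with marginal function $\psi\ge0$. Also $G_{bt}(0)=0$, $G_{tt}(0)=0$ and $G(0,t)=ct^3+O(t^4)$.

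*Step 1: elimination of the nondegenerate variables.* Split $b=(b',w)$ orthogonally, with $w\in\ker G_{bb}(0)$. Near $0$, the equation $D_{b'}G=0$ has a unique solution $b'=\theta(w,t)$. It is of class $C^5$ and satisfies $\theta=O(\|(w,t)\|^2)$.

Let $R(w,t)=G(\theta(w,t),w,t)$. Its gradient is $D_{(w,t)}G(\theta(w,t),w,t)$, so $R$ is $C^6$. Moreover,

$$R(w,t)=G(0,w,t)+O(\|(w,t)\|^4).$$

The $w$-component $w(t)$ of $\xi(t)$ is a branch for $R$ with the same marginal function $\psi$. If there is no variable $w$, then $\psi(t)=ct^3+O(t^4)$, which is already a contradiction.

The Taylor expansion of $R$ begins in degree three. Since $R(\cdot,0)$ has a local minimum at $0$, there is no cubic term in $w$ alone. Give $w$ the weight $\frac12$ and $t$ the weight $1$. Then

$$R=A(w)+tC(w)+B(w,t)+ct^3+\rho(w,t),\tag{5.2}$$

where:

* $A\ge0$ is a quartic form and $C$ is a quadratic form;
* $B$ collects the terms of weight $\frac52$, which are of the types $w^5$, $tw^3$ and $t^2w$;
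* $\rho$ consists of the sixth-order Taylor remainder and the remaining monomials of degree at most five. Each of these monomials has weight greater than $3$, or has weight $3$ and contains $w$.

*Step 2: $w(t)=o(|t|^{1/2})$.* Under a this is immediate. Under b the form $A$ is positive definite. Along the branch,

$$0=D_wR\,w=4A(w)+2tC(w)+O(\|w\|^5+|t|\|w\|^3+t^2\|w\|).\tag{5.3}$$

This gives $\|w\|^4\le K(|t|\|w\|^2+t^2\|w\|)$, and so $w=O(|t|^{1/2})$.

Inserting (5.3) into (5.2), we get $\psi(t)=-A(w(t))+O(|t|^{5/2})$. Since $\psi\ge0$, it follows that $\|w(t)\|^4=O(|t|^{5/2})$. This proves the claim.

*Step 3: $C=0$.* At the local minimum $w(t)$ we have

$$0\preceq D_w^2R=tD^2C+O(\|w\|^2+t^2)=tD^2C+o(t).$$

This holds for both signs of $t$, so $C=0$.

*Step 4: a monotone quantity.* Let $t\downarrow0$, and evaluate everything along the branch. By Step 2, the terms $B$ and $D_wB\,w$ are $o(t^{5/2})$. The terms $\rho$, $D_w\rho\,w$ and $t\,\partial_t\rho$ are $o(t^3)$. The equation $D_wR\,w=0$ then gives $A=o(t^{5/2})$, and therefore

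$$\psi(t)=o(t^{5/2}).\tag{5.4}$$

By Lemma 3.1a, stationarity and Euler's identity,

$$t\psi'=t\,\partial_tR+\tfrac12D_wR\,w=2A+\tfrac52B+3ct^3+o(t^3).$$

Subtracting $\frac52\psi$ removes $B$:

$$t\psi'-\tfrac52\psi=-\tfrac12A+\tfrac c2t^3+o(t^3)<0.$$

So $t^{-5/2}\psi(t)$ is strictly decreasing for small $t>0$. By (5.4) it tends to $0$ as $t\downarrow0$. Hence $\psi(t)<0$ for small $t>0$, a contradiction. ■

REMARK 5.1. In Example 1.1 we have $\hat x(y)=O(|y|^{1/2})$ and $f(x,0)=8x^6$, and (5.1) fails. Thus $o$ cannot be replaced by $O$ in a, and the exponent $4$ cannot be replaced by $6$ in b.

The conclusion cannot be improved either, even if a and b both hold and the branch is constant. Consider the following homogeneous variant of the example in [8]:

$$f(x,y)=x^2(x-y)(x-2y)+\tfrac12y^4.$$

Here $\hat x(y)\equiv0$ is a branch of strict local minima, $\hat\phi(y)=\frac12y^4$ and $f(x,0)=x^4$. However, $f(3t,2t)=-t^4$.

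## References

[1] Anandkumar, A. and Ge, R. (2016). Efficient Approaches for Escaping Higher Order Saddle Points in Non-Convex Optimization. *Proc. 29th Conference on Learning Theory*, 81–102.

[2] Bolte, J., Le, Q.-T., Pauwels, E. and Vaiter, S. (2025). Bilevel Gradient Methods and the Morse Parametric Qualification Condition. arXiv:2502.09074.

[3] Bolte, J., Pauwels, E. and Traoré, C. (2026). The Adjoint State Method for Parametric Definable Optimization without Smoothness or Uniqueness. arXiv:2603.26503.

[4] Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

[5] Bütikofer, S., Klatte, D. and Kummer, B. (2010). On Second-Order Taylor Expansion of Critical Values. *Kybernetika* **46** 472–487.

[6] Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

[7] Gauvin, J. and Dubeau, F. (1982). Differential Properties of the Marginal Function in Mathematical Programming. *Math. Programming Stud.* **19** 101–119.

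[8] Jongen, H. Th., Möbert, T. and Tammer, K. (1986). On Iterated Minimization in Nonconvex Optimization. *Math. Oper. Res.* **11** 679–691.

[9] Kojima, M. (1980). Strongly Stable Stationary Solutions in Nonlinear Programs. In S. M. Robinson (Ed.), *Analysis and Computation of Fixed Points*. Academic Press, New York.

[10] Li, Y. and Zhou, J. (2001). A Minimax Method for Finding Multiple Critical Points and Its Applications to Semilinear PDEs. *SIAM J. Sci. Comput.* **23** 840–865.

[11] Milgrom, P. and Segal, I. (2002). Envelope Theorems for Arbitrary Choice Sets. *Econometrica* **70** 583–601.

[12] Robinson, S. M. (1987). Local Epi-Continuity and Local Optimization. *Math. Programming* **37** 208–222.

[13] Whitney, H. (1935). A Function Not Constant on a Connected Set of Critical Points. *Duke Math. J.* **1** 514–517.
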